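\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1} \ \textbf{#2}\par\noindent}

\title[Geodesics as turnpikes]{Sub-Riemannian geodesics as turnpikes of nonlinear systems with lack of observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study control-affine problems with fixed endpoints whose cost vanishes on a manifold of rest states. Transversally to this manifold we assume linear controllability and the weak Hautus test, in a linearized and in a nonlinear form. Along the manifold we assume only a Lie bracket condition. For endpoints that can be connected to rest, we prove that optimal trajectories approach minimizing sub-Riemannian geodesics as the horizon $T$ grows, and we compute the value up to $o(1/T)$.

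If none of these geodesics satisfies the Goh condition, the control and the transversal state are pointwise $O(1/T)$, up to exponential boundary layers. An example shows that a Goh geodesic can destroy this estimate. For analytic data, the bracket condition is also necessary for all rest-to-rest transfers to cost $O(1/T)$.
\end{abstract}

\maketitle

\section*{Introduction}

This paper determines where, and how fast, the unobserved part of the state of a nonlinear system travels when both endpoints are prescribed and the horizon is long. The time-evolution problem is
\begin{equation}\label{cost}
V_T(z_0,z_1)=\inf_u\ \frac12\int_0^T\left[|u|^2+|h(x,y)|^2\right]dt,
\end{equation}
where:
\begin{equation}\label{system}
\begin{dcases}
\dot x=f(x,y,u),\qquad \dot y=g(x,y,u)&\text{in }(0,T)\\
(x,y)(0)=z_0,\qquad (x,y)(T)=z_1.
\end{dcases}
\end{equation}
Here $x\in\R^n$, $y$ lies in a manifold $N$, and $f,g,h$ vanish when $x=0$ and $u=0$. Every rest state $(0,y)$ therefore solves the steady problem, which gives no information on $y$. We show that its role is taken by the \emph{quasi-static problem}
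\begin{equation}\label{qs}
\min\ J_s=\frac12\int_0^1\left[|\nu|^2+|C(\gamma)\xi|^2\right]ds,\qquad
\begin{dcases}
0=A(\gamma)\xi+B(\gamma)\nu\\
\gamma'=P(\gamma)\xi+Q(\gamma)\nu,
\end{dcases}
\end{equation}
where $A=f_x$, $B=f_u$, $C=h_x$, $P=g_x$ and $Q=g_u$ are evaluated at rest. This is the geodesic problem of a sub-Riemannian structure on $N$.

The exponential turnpike theorems of \cite{PZ,TZ,SZ} rest on a hyperbolic equilibrium of the optimality system; see \cite{TZs} for a survey and \cite{ATZ} for expansions of the value. Hyperbolicity is lost in \eqref{system}. Faulwasser, Fla{\ss}kamp, Ober-Bl\"obaum and Worthmann \cite{F1,F2} called the resulting behaviour \emph{velocity turnpike}. They proved the rate $1/T$ for the double integrator, and a turnpike in measure for dissipative translation invariant systems. Further symmetric systems are treated in \cite{F3,FMOW}. Pighin and Sakamoto \cite{PS}, whose paper is our starting point, introduced the weak Hautus test and treated controllable linear systems whose critical unobservable modes are rest states (see also \cite{FLT}). The closest nonlinear result is the linear turnpike theorem of Tr\'elat \cite{T}. It allows displacements of order $T$, but it requires data independent of $y$ and the Kalman condition, and it assumes that optimal extremals are unique, normal and bounded.

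A wheeled vehicle satisfies neither of the two structural requirements: its equations depend on its heading, and its linearization at rest is not controllable. We drop both requirements, and we make no a priori assumption on optimal trajectories. Our standing hypotheses are linear controllability of $x$ alone and the weak Hautus test for $x$, in a linearized and in a nonlinear form. The endpoints must be connectable to rest. The outcome then depends on the Lie brackets of the directions available in \eqref{qs}:
\begin{itemize}
\item section \ref{sec:1}: the brackets generate the tangent space of $N$;
\item section \ref{sec:2}: the brackets do not generate, or they degenerate along the geodesic.
\end{itemize}

In Theorem \ref{thm:geo} we prove that an optimal trajectory consists asymptotically of an entry arc, a minimizing geodesic, and an exit arc. If $\Delta$ is the length of the geodesic and $V_\pm$ are the costs of the two arcs, then
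\[
V_T=V_++V_-+\frac{\Delta^2}{2T}+o\left(\frac1T\right).
\]
In Theorem \ref{thm:point} we obtain the pointwise rate $1/T$, provided that no limit geodesic satisfies the Goh condition. Other abnormal geodesics are allowed, and the proviso is automatic when brackets of length at most two suffice. For kinetic mechanical systems that are fully actuated along their constraints, the velocity estimate needs no proviso (Proposition \ref{prop:mech}).

In section \ref{sec:2} we show that, for analytic data, the bracket condition is equivalent to the bound $V_T=O(1/T)$ between all rest states. Without it, a pulse of fixed height may sit at $t=T/2$. With it, but along a Goh geodesic, a pulse of height $T^{-2/3}$ may do so. We do not treat constraints, targets that are not attained at rest, or endpoints depending on $T$.

Several ideas are borrowed. That slow optimal protocols follow Riemannian geodesics is a known principle in finite-time thermodynamics \cite{SB,SC}. Quasi-static deformation with a stabilizing feedback comes from \cite{CT}, and our change of variables is the usual one of singular perturbation theory \cite{KKO}. The second order theory is that of Agrachev and Sarychev \cite{ASa}. Its use to bound multipliers is modelled on the proof of Lipschitz regularity of sub-Riemannian distances \cite{AL,R}.

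\section{The bracket generating case}\label{sec:1}

\subsection{Statement of the main results}

Let $N=\R^k\times N_0$, where $N_0$ is a compact connected submanifold of a Euclidean space, without boundary and possibly a point. Set $d=\dim N\ge1$. The maps $f(x,y,u)\in\R^n$ and $g(x,y,u)\in T_yN$ are affine in $u\in\R^m$. Their coefficients and the vector-valued output $h$ are smooth, and they and each of their derivatives are bounded on $\{|x|\le R\}\times N$ for every $R$. We suppose that
\[
f(0,y,0)=0,\qquad g(0,y,0)=0,\qquad h(0,y)=0,\qquad\forall\ y\in N.
\]
Controls are square integrable, and $J_I=\frac12\int_I[|u|^2+|h|^2]dt$ is the cost of a trajectory on an interval $I$. Our standing hypotheses are the following.

\begin{itemize}
\item[(H1)] For each $(A,B,C)$ in the closure of $\{(A(y),B(y),C(y)):y\in N\}$, the pair $(A,B)$ is controllable and the weak Hautus test holds:
\[
\ker(A-i\beta I)\cap\ker C=\{0\},\qquad\forall\ \beta\in\R.
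\]
\item[(H2)] For each $R$ there is $K_R$ such that any trajectory on any interval $I=[t_-,t_+]$ with $|x(t_-)|+|x(t_+)|+J_I\le R$ satisfies
\[
\max_I|x|^2+\int_I|x|^2dt\le K_R\left[|x(t_-)|^2+|x(t_+)|^2+J_I\right].
\]
\end{itemize}

Hypothesis (H2) is a nonlinear form of the weak Hautus test, and for linear systems it follows from (H1). Indeed, one can choose $G$ such that $A-GC$ has no imaginary eigenvalue. In $\dot x=(A-GC)x+GCx+Bu$, one then integrates the stable part forward and the unstable part backward. In particular the systems of \cite[Proposition 5]{PS} are included, with $N$ their critical unobservable space. Hypothesis (H2) also holds if $|x|\le K|h|$ and $\langle x,f\rangle\le K(|x|^2+|u|^2)$, as one sees by differentiating $|x|^2$.

We now parametrize \eqref{qs}. Let $\Pi(y)>0$ solve $A^*\Pi+\Pi A-\Pi BB^*\Pi+I=0$, and set
\[
F=-B^*\Pi,\qquad A_F=A+BF,\qquad P_F=P+QF.
\]
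Then $A_F^*\Pi+\Pi A_F\le-I$. The matrix $\Pi$ depends analytically on the controllable pair $(A,B)$. By (H1), the matrices $\Pi$, $\Pi^{-1}$, $F$ and $A_F^{-1}$ are bounded on $N$, and so is each of their derivatives. The solutions of $A\xi+B\nu=0$ are
\begin{equation}\label{frame}
\xi=-A_F^{-1}Bc,\qquad\nu=F\xi+c,\qquad c\in\R^m.
\end{equation}
Hence the constraint in \eqref{qs} is the driftless system
\begin{equation}\label{slow}
\gamma'=X(\gamma)c=\sum_{i=1}^mc_iX_i(\gamma),\qquad X\coloneqq Q-P_FA_F^{-1}B,
\end{equation}
with $c\in L^2(0,1;\R^m)$. By the Hautus test at $\beta=0$, the quantity $|\nu|^2+|C\xi|^2$ is uniformly equivalent to $|c|^2$. The last hypothesis is the bracket condition.
\begin{itemize}
\item[(H3)] The fields $X_1,\dots,X_m$ and their iterated Lie brackets span $T_yN$ at every $y\in N$.
\end{itemize}
The Kalman condition for the full linearization would require the $X_i$ to span by themselves.

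\begin{definition}
For $a,b\in N$, we define $\delta(a,b)\ge0$ by letting $\frac12\delta(a,b)^2$ be the infimum in \eqref{qs} under the conditions $\gamma(0)=a$ and $\gamma(1)=b$. A minimizer $(\gamma,\xi,\nu)$ is called a \emph{geodesic}. It is a \emph{Goh geodesic} if the adjoint equation of \eqref{slow} along it has a nonzero solution $\lambda(s)\in T^*_{\gamma(s)}N$ such that
\[
\langle\lambda,X_i(\gamma)\rangle=\langle\lambda,[X_i,X_j](\gamma)\rangle=0\quad\text{on }[0,1],\qquad\forall\ i,j.
\]
\end{definition}

Under (H3), $\delta$ is a complete sub-Riemannian distance, possibly of varying rank, and a geodesic has constant speed $(|\nu|^2+|C\xi|^2)^{1/2}=\delta(a,b)$; see \cite[Chapter 3]{ABB}.

Let $V_+(z_0)$ be the infimum of $J_{[0,\infty)}$ over the trajectories that start at $z_0$ and satisfy $x(t)\to0$ as $t\to+\infty$. Let $V_-(z_1)$ be the infimum of $J_{(-\infty,0]}$ over those that end at $z_1$ and satisfy $x(t)\to0$ as $t\to-\infty$. We call the minimizers \emph{entry arcs} and \emph{exit arcs}. Both values are finite when the $x$-components of $z_0$ and $z_1$ are small, whatever the $y$-components (Lemma \ref{lem:park}). Whenever the values are finite, the arcs exist and $y$ has a limit along each of them (Lemma \ref{lem:arc}). We denote the sets of these limits by $Y_+$ and $Y_-$, and put
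\[
\Delta\coloneqq\inf\{\delta(a,b):a\in Y_+,\ b\in Y_-\}.
\]
A \emph{turnpike geodesic} is a geodesic of length $\Delta$ from $Y_+$ to $Y_-$. For rest states $z_0=(0,a)$ and $z_1=(0,b)$, we have $V_\pm=0$, $Y_+=\{a\}$ and $Y_-=\{b\}$.

\begin{theorem}\label{thm:geo}
Assume (H1)--(H3), and let $V_+(z_0)$ and $V_-(z_1)$ be finite. For all large $T$, problem \eqref{cost}-\eqref{system} has optimal trajectories $(x^T,y^T,u^T)$, and the following holds.
\begin{enumerate}
\item As $T\to+\infty$,
\begin{equation}\label{expansion}
V_T(z_0,z_1)=V_+(z_0)+V_-(z_1)+\frac{\Delta^2}{2T}+o\left(\frac1T\right).
\end{equation}
\item There are $T$-independent $K,\mu>0$ such that, for $0\le\tau\le T/2$,
\begin{equation}\label{L2}
\max_{[\tau,T-\tau]}|x^T|^2+\int_\tau^{T-\tau}\left[|x^T|^2+|u^T|^2\right]dt\le K\left[e^{-\mu\tau}+\frac1T\right].
\end{equation}
\item Any sequence of optimal trajectories with $T\to+\infty$ has a subsequence along which, for some turnpike geodesic $(\gamma,\xi,\nu)$,
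\begin{align*}
y^T(Ts)&\to\gamma(s)&&\text{locally uniformly in }(0,1),\\
T\left(u^T,h(x^T,y^T)\right)(Ts)&\to(\nu,C(\gamma)\xi)(s)&&\text{strongly in }L^2_{\rm loc}(0,1).
\end{align*}
Moreover, $(x^T,y^T)$ converges locally uniformly to an entry arc with limit $\gamma(0)$, and $(x^T,y^T)(T+\cdot)$ to an exit arc with limit $\gamma(1)$.
\end{enumerate}
\end{theorem}

Pointwise, \eqref{L2} gives only the rate $T^{-1/2}$. The next result gives the sharp one.

\begin{theorem}\label{thm:point}
Under the assumptions of Theorem \ref{thm:geo}, suppose that no turnpike geodesic is a Goh geodesic. Then there are $K,\mu>0$ such that, for all large $T$, every optimal trajectory has a normal extremal lift and satisfies
\begin{equation}\label{pointwise}
|u^T(t)|+|x^T(t)|\le K\left[e^{-\mu t}+e^{-\mu(T-t)}+\frac1T\right],\qquad\forall\ t\in[0,T].
\end{equation}
If $\Delta>0$, the term $1/T$ cannot be replaced by $o(1/T)$.
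\end{theorem}

\begin{corollary}\label{cor}
Assume (H1)--(H3). Estimate \eqref{pointwise} holds in each of the following cases.
\begin{enumerate}
\item The fields $X_i$ and $[X_i,X_j]$ span $TN$, and $V_+(z_0)$, $V_-(z_1)$ are finite.
\item The endpoints are $z_0=(0,a)$ and $z_1=(0,b)$, where $a$ is arbitrary and $b$ belongs to an open dense subset of $N$ depending on $a$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
In the first case there are no Goh geodesics. In the second, we use the theorem of Agrachev \cite{A}, \cite[Chapter 11]{ABB}: for $b$ in an open dense set, the geodesic from $a$ to $b$ is unique and is not abnormal.
\end{proof}

We give two applications before the proofs. Below, $K$ denotes a constant independent of $T$, which may change from line to line.

\subsection{The wheeled inverted pendulum}

Let $y\in\R^2\times\mathbb S^1$ be the position and heading of a two-wheeled vehicle. Let $x\in\R^4$ collect its speed, yaw rate, tilt and tilt rate. With the accelerations as controls, and in normalized units,
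\[
\begin{dcases}
\dot y=(x_1\cos y_3,\ x_1\sin y_3,\ x_2),\qquad\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_4,\\
\dot x_4=\sin x_3+x_2^2\sin x_3\cos x_3-u_1\cos x_3.
\end{dcases}
\]
We take $h=x$. The system is unstable and underactuated, and its linearization at rest is neither stabilizable nor detectable.

The linearized equation for $x$ is controllable, so (H1) holds. For (H2), note first that $x_2^2\le x_2(t_-)^2+2J_I$, which then gives $\langle x,f\rangle\le K_R(|x|^2+|u|^2)$. The first constraint in \eqref{qs} forces $\nu=0$ and $\xi_3=\xi_4=0$. The quasi-static problem is therefore
\[
\min\frac12\int_0^1\left[\xi_1^2+\xi_2^2\right]ds,\qquad\gamma'=(\xi_1\cos\gamma_3,\ \xi_1\sin\gamma_3,\ \xi_2).
\]
One bracket supplies the missing direction, so the first case of Corollary \ref{cor} applies. The turnpikes are the geodesics of the group of motions of the plane, computed by Sachkov \cite{S}.

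\subsection{Nonholonomic mechanical systems}

Consider a kinetic mechanical system whose constraint distribution has an orthonormal frame $Z_1,\dots,Z_m$, with one force along each $Z_i$. In terms of the components $x\in\R^m$ of the velocity, its equations are
\begin{equation}\label{mech}
\dot y=\sum_{i=1}^mx_iZ_i(y),\qquad\dot x=\Gamma(y)[x,x]+u,\qquad\langle\Gamma(y)[x,x],x\rangle=0,
\end{equation}
with $\Gamma(y)$ bilinear. We take $h=x$, and keep the boundedness assumptions on the coefficients. Then (H1) and (H2) hold, and $X_i=Z_i$. Here Goh geodesics do no harm.

\begin{proposition}\label{prop:mech}
Assume that the $Z_i$ are bracket generating. For any endpoints $z_i=(x_{(i)},y_{(i)})$ and all large $T$, the optimal trajectories of \eqref{mech} satisfy
\[
|x^T(t)|\le|x_{(0)}|e^{-t/2}+|x_{(1)}|e^{-(T-t)/2}+\frac KT,\qquad\forall\ t\in[0,T].
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:mech}]
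Any smooth function $x(t)$ is realized by some control. Hence $V_\pm$ are finite and Theorem \ref{thm:geo} applies.

\step{1}{Variation of the time parametrization}
Let $\theta(t)=t+\varepsilon\varphi(t)$, with $\varphi\in C_c^\infty(0,T)$. The curve $y^T\circ\theta$ is admissible, with velocity $\dot\theta\,x^T\circ\theta$ and control $\dot\theta^2u^T\circ\theta+\ddot\theta\,x^T\circ\theta$. We take $\theta$ as integration variable in the cost and differentiate at $\varepsilon=0$. This gives
\[
\int_0^T\left[\dot\varphi\left(\tfrac12|x^T|^2+\tfrac32|u^T|^2\right)+\ddot\varphi\,\langle x^T,u^T\rangle\right]dt=0.
\]
The function $r=\frac12|x^T|^2$ satisfies $\dot r=\langle x^T,u^T\rangle$. Therefore $\ddot r=r+\frac32|u^T|^2-E$ for a constant $E$.

\step{2}{Conclusion}
We test this identity against $\chi(t/T)$, where $\chi\in C_c^\infty(\frac14,\frac34)$ has integral one. By \eqref{L2}, $|E|\le K/T^2$. Thus $\ddot r\ge r-K/T^2$, and the maximum principle yields
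\[
r(t)\le r(0)e^{-t}+r(T)e^{-(T-t)}+K/T^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:geo}}

We first separate the slow variable from the fast one. Let $\pi$ be the nearest point projection onto $N$, and set
\[
\eta\coloneqq\pi\left(y-P_F(y)A_F(y)^{-1}x\right),\qquad v\coloneqq u-F(\eta)x,\qquad w\coloneqq(x,v).
\]
For $|x|\le r_0$, with $r_0$ small, the map $y\mapsto\eta$ is uniformly $C^1$-close to the identity of $N$. Hence $(x,\eta)$ are coordinates on $\{|x|<r_0\}\times N$. We have $\eta=y-P_FA_F^{-1}x+O(|x|^2)$ and $\dot y=P_Fx+Qv+O(|x||w|)$. The terms linear in $x$ cancel in $\dot\eta$, and the system becomes
\begin{equation}\label{normal}
\dot x=A_F(\eta)x+B(\eta)v+R_1,\qquad\dot\eta=X(\eta)v+R_2.
\end{equation}
Each $R_i$ is a bilinear expression in $x$ and $w$. Its coefficients are smooth functions of $(x,\eta)$, bounded together with each derivative.

Let $\gamma_{a,c}$ be the solution of \eqref{slow} starting at $a$, and let $\End_a(c)=\gamma_{a,c}(1)$. We regard $N$-valued maps as maps into the ambient Euclidean space. We use the standard fact that, in a control-affine system, weak $L^2$ convergence of the controls and convergence of the initial states give uniform convergence of bounded trajectories. In particular, if $a_j\to a$ and $c_j\rightharpoonup c$, then $\gamma_{a_j,c_j}\to\gamma_{a,c}$ uniformly. The same fact applies to the variational equations. Hence the first two derivatives of $\End_{a_j}$ at $c_j$, evaluated on fixed directions, converge to those of $\End_a$ at $c$.

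The following four lemmas are proved in the appendices. All of them assume (H1) and (H2), and only the last one uses (H3).

\begin{lemma}\label{lem:park}
There is $r_1>0$ such that any state $(x,y)$ with $|x|\le r_1$ can be steered to rest in time one, at cost at most $K|x|^2$. The rest position depends continuously on $(x,y)$ and lies within $K|x|$ of $y$. The same holds in reversed time.
\end{lemma}

We refer to this manoeuvre as \emph{parking}.

\begin{lemma}\label{lem:arc}
If $V_+(z_0)<\infty$, entry arcs exist. Along each of them, $x$ tends to zero exponentially and $y$ converges. The same holds for exit arcs if $V_-(z_1)<\infty$.
\end{lemma}

\begin{lemma}\label{lem:slow}
Fix $M$, let $S$ be large, and set $\varepsilon=S^{-1/2}$. Consider \eqref{normal} with $|x(0)|\le M\varepsilon$, $\eta(0)=a$ and $v(t)=c(t/S)/S$, where $\|c\|_{L^2(0,1)}<M$. The solution exists on $[0,S]$, and the following estimates hold uniformly in these data.
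\begin{enumerate}
\item $\|x\|_{L^2}+\|x\|_{L^\infty}=O(\varepsilon)$ and $\max_s|\eta(Ss)-\gamma_{a,c}(s)|=O(\varepsilon^2)$.
\item As functions of $c$, together with their first two derivatives,
\[
J_{[0,S]}=O(\varepsilon^2),\qquad x(S)=O(\varepsilon),\qquad\eta(S)-\End_a(c)=O(\varepsilon^2).
\]
\item If moreover $x(0)=0$ and $\|c\|_{C^1}\le M$, then $x(S)=O(\varepsilon^2)$ and $SJ_{[0,S]}=J_s+O(\varepsilon)$. Here $J_s$ is the cost \eqref{qs} of the control $c$ started at $a$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
Assume (H3). If $a_j\to a$, $b_j\to b$ and $T_j\to+\infty$, then
\[
\limsup_j\ T_jV_{T_j}((0,a_j),(0,b_j))\le\tfrac12\delta(a,b)^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Write $D_T\coloneqq V_T-V_+-V_-$.

\step{1}{Upper bound for the value}
Take an entry arc with limit $a\in Y_+$ and an exit arc with limit $b\in Y_-$. Follow the entry arc up to time $\sqrt T$, then park. Treat the exit arc in the same way, backward from time $T$. The two parkings cost $o(1/T)$, and their rest positions tend to $a$ and $b$. Join these positions in the remaining time by Lemma \ref{lem:transfer}. Taking the infimum over $a$ and $b$, we obtain
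\begin{equation}\label{upper}
\limsup_{T\to+\infty}TD_T\le\tfrac12\Delta^2.
\end{equation}
In particular $V_T$ is bounded for large $T$. By (H2), $x$ is bounded along minimizing sequences, uniformly in $T$, so that $|\dot x|+|\dot y|\le K(|x|+|u|)$. The direct method then gives optimal trajectories. We fix any of them and omit the superscript $T$.

\step{2}{Proof of \eqref{L2}}
We have $J_{[0,\tau]}\ge V_+-K|x(\tau)|^2$. If $|x(\tau)|\le r_1$, this follows by parking at time $\tau$. Otherwise it holds as soon as $K\ge V_+/r_1^2$. In the same way, $J_{[T-\tau,T]}\ge V_--K|x(T-\tau)|^2$.

Set $\Phi(\tau)=\int_\tau^{T-\tau}|x|^2dt$, so that $-\Phi'(\tau)=|x(\tau)|^2+|x(T-\tau)|^2$. Then
\begin{equation}\label{middle}
J_{[\tau,T-\tau]}\le D_T-K\Phi'(\tau).
\end{equation}
Let $G(\tau)$ be the left-hand side of \eqref{L2}. By (H2), \eqref{upper} and \eqref{middle},
\[
\Phi(\tau)\le G(\tau)\le K\left[-\Phi'(\tau)+1/T\right].
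\]
Integrating this differential inequality gives $\Phi(\tau)\le K[e^{-\mu\tau}+1/T]$. For $\tau\ge1$, choose $\tau'\in[\tau-1,\tau]$ with $-\Phi'(\tau')\le\Phi(\tau-1)$. Since $G(\tau)\le G(\tau')$, we get \eqref{L2}. For $\tau\le1$ we use $G(0)\le K$.

We record a consequence. For $0\le\tau\le\sigma\le T/2$, summing over integers $j$,
\begin{equation}\label{L1}
\sum_{\tau\le j\le\sigma}\|(x,u)\|_{L^2(j,j+1)}\le K\left[e^{-\mu\tau/2}+\left(\frac{\sigma+1}T\right)^{1/2}\right].
\end{equation}
Indeed, the terms with $j\le\mu^{-1}\log T$ are at most $Ke^{-\mu j/2}$. The squares of the other terms add up to at most $K/T$, and we apply the Cauchy--Schwarz inequality to them. The symmetric estimate holds from the endpoint $T$.

\step{3}{The boundary layers}
Along a subsequence, $(x,y)$ converges locally uniformly on $[0,\infty)$ and $u$ converges weakly. By \eqref{L2}, the limit trajectory satisfies $x(t)\to0$. Its cost is at most $V_+$, because
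\[
J_{[0,T/2]}\le V_T-V_-+K|x(T/2)|^2\le V_++K/T.
\]
It is therefore an entry arc, with some limit $a\in Y_+$. At the other end we obtain an exit arc, with limit $b\in Y_-$.

Since $\Phi(\sqrt T)\le K/T$, there is $\tau_T\in[\sqrt T,2\sqrt T]$ with $-\Phi'(\tau_T)\le KT^{-3/2}$. Set $I_T=[\tau_T,T-\tau_T]$ and $S=T-2\tau_T$. By \eqref{L1} and \eqref{middle},
\begin{equation}\label{cut}
y(\tau_T)\to a,\qquad y(T-\tau_T)\to b,\qquad TJ_{I_T}\le TD_T+o(1).
\end{equation}

\step{4}{The slow arc}
On $I_T$ we have $|x|\le KT^{-1/2}$, so \eqref{normal} is available. Set
\[
(\xi_T,c_T)(s)\coloneqq S\,(x,v)(\tau_T+Ss),\qquad s\in[0,1].
\]
By \eqref{L2}, these functions are bounded in $L^2(0,1)$. We may assume that they converge weakly to $(\xi,c)$. By Lemma \ref{lem:slow}(1), $\eta(\tau_T+Ss)$ converges uniformly to $\gamma\coloneqq\gamma_{a,c}$. So does $y(\tau_T+Ss)$, and $\gamma(1)=b$. The first equation in \eqref{normal} reads
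\[
S^{-1}\xi_T'=A_F(\eta)\xi_T+B(\eta)c_T+O\left(T^{-1/2}(|\xi_T|+|c_T|)\right).
\]
Passing to the limit in distributions, we get $A_F(\gamma)\xi+B(\gamma)c=0$. Thus $(\gamma,\xi,\nu)$, with $\nu=F(\gamma)\xi+c$, is admissible in \eqref{qs}. Furthermore, $S(u,h)(\tau_T+Ss)$ converges weakly in $L^2(0,1)$ to $(\nu,C(\gamma)\xi)$.

\step{5}{Conclusion}
By lower semicontinuity, \eqref{cut} and \eqref{upper},
\[
\tfrac12\Delta^2\le\tfrac12\delta(a,b)^2\le J_s\le\liminf SJ_{I_T}\le\liminf TD_T\le\limsup TD_T\le\tfrac12\Delta^2.
\]
Hence $(\gamma,\xi,\nu)$ is a turnpike geodesic, and both $TD_T$ and $SJ_{I_T}$ tend to $\frac12\Delta^2$. Every sequence of horizons has such a subsequence, so \eqref{expansion} follows. The norms of $S(u,h)(\tau_T+Ss)$ converge to the norm of the weak limit, so the convergence is strong. Since $\tau_T/T\to0$, this proves (3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:point}}

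Without the Kalman condition, no observability inequality bounds the adjoint state of $y$. We bound it through second order conditions. The \emph{index} of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. We use two results from \cite{ASa}, \cite[Chapter 20]{AS}; see also \cite[Chapter 12]{ABB} and \cite{R}.

\begin{itemize}
\item[(F1)] Let $\mathcal E$ be a smooth map from an open subset of a Hilbert space to a finite dimensional manifold, and suppose that it is not open at $u$. Then there is a covector $\lambda\ne0$ which annihilates the range of $d\mathcal E(u)$, and for which the index of $\lambda\cdot d^2\mathcal E(u)$ on $\ker d\mathcal E(u)$ is less than the codimension of that range.
\item[(F2)] Let $c$ be a bounded control for \eqref{slow}, and let $\lambda_1\neq0$ annihilate the range of $d\End_a(c)$. If $\lambda_1\cdot d^2\End_a(c)$ has finite index on $\ker d\End_a(c)$, then the solution of the adjoint equation ending at $\lambda_1$ annihilates all $X_i$ and $[X_i,X_j]$ along $\gamma_{a,c}$.
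\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:point}]
We keep the notation of the previous proof, and set
\[
t_1\coloneqq T-\tau_T,\qquad\rho(t)\coloneqq e^{-\mu t}+e^{-\mu(T-t)}+1/T.
\]

\step{1}{Choice of the adjoint state}
The map $\mathcal E(u)=(J_{[0,T]},x(T),y(T))$ is smooth near the optimal control in $L^2(0,T)$, and it is not open there. By (F1), it has a nonzero multiplier whose second variation has index at most $n+d$ on $\ker d\mathcal E$. Let $p_0\in\R$ be the cost component of this multiplier. We transport the other components backward by the adjoint equation.

Fix $\tau_0$ large and independent of $T$. By \eqref{L2}, the coordinates \eqref{normal} are valid on $[\tau_0,T-\tau_0]$. There we write the adjoint state as $(p,q)\in\R^n\times T_\eta N$. The adjoint equation is unaffected by the feedback $u=Fx+v$, since the Hamiltonian is stationary in the control. Hence, with $D/dt$ the covariant derivative,
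\begin{equation}\label{adjoint}
\begin{dcases}
0=p_0u+B^*p+X^*q+O\big(|x|(|p|+|q|)\big)\\
\dot p=-A_F^*p-p_0(F^*u+C^*Cx)+O\big(|w|(|p|+|q|)+|p_0||x|^2\big)\\
Dq/dt=O\big(|w|(|p|+|q|)+|p_0||w|^2\big).
\end{dcases}
\end{equation}

\step{2}{Reduction to a bound on $q(t_1)$}
Let $I\subset[\tau_0,T-\tau_0]$ be an interval of length one, and set $\omega_I=\|w\|_{L^2(I)}$. This number is small if $\tau_0$ and $T$ are large. By \eqref{normal}, both $\max_I|x|$ and the oscillation of $\eta$ on $I$ are at most $K\omega_I$.

Freeze $\eta$ at one point of $I$. The pair $(A_F,B)$ is controllable, so that, uniformly by (H1),
\[
\max_I|p|\le K\left[\|B^*p\|_{L^2(I)}+\|\dot p+A_F^*p\|_{L^2(I)}\right].
\]
We insert \eqref{adjoint} and absorb the terms $K\omega_I\max_I|p|$. This gives
\[
\max_I|p|\le K\left[\max_I|q|+|p_0|\omega_I\right].
\]
The equation for $q$ then yields
\[
\max_I|q|\le(1+K\omega_I)\min_I|q|+K|p_0|\omega_I^2.
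\]
We chain this inequality from $t_1$ to a given time $t$, along unit intervals that overlap at most twice. These can be taken inside $[\tau,T-\tau]$, where $\tau=\min\{t,T-t,\tau_T\}$. We have $\sum\omega_I\le K$ by \eqref{L1}, and $\sum\omega_I^2\le K\rho(t)$ by \eqref{L2}. Therefore, on $[\tau_0,T-\tau_0]$,
\begin{equation}\label{pq}
|q(t)|\le K\left[|q(t_1)|+|p_0|\rho(t)\right],\qquad|p(t)|\le K\left[|q(t_1)|+|p_0|\rho(t)^{1/2}\right].
\end{equation}

\step{3}{Proof that $|q(t_1)|\le K|p_0|/T$ for large $T$}
Suppose the contrary. After scaling the multipliers by positive factors, there is a sequence of optimal trajectories with
\[
T\to+\infty,\qquad|q(t_1)|=1,\qquad p_0/T\to0.
\]
We pass to a subsequence as in the proof of Theorem \ref{thm:geo}, so that $c_T\rightharpoonup c$, the control of a turnpike geodesic from $a$ to $b$. We may also assume that $q(t_1)\to\lambda_1\in T_bN$, with $|\lambda_1|=1$.

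For $\tilde c$ near $c_T$, solve \eqref{normal} on $I_T$ from the optimal state at time $\tau_T$, with control $\tilde c((t-\tau_T)/S)/S$. Let $\mathcal G_T(\tilde c)$ be the resulting triple $(J_{I_T},x(t_1),\eta(t_1))$, and set
\[
\Lambda_T(\tilde c)\coloneqq\big\langle(p_0,p(t_1),q(t_1)),\,\mathcal G_T(\tilde c)\big\rangle.
\]
Let $u[\tilde c]$ be the corresponding control on $I_T$, extended by the optimal control outside $I_T$. Then $\mathcal E(u[\tilde c])=\Psi(\mathcal G_T(\tilde c))$, where $\Psi$ is a local diffeomorphism. Up to an additive constant in the cost, $\Psi$ is the flow of cost and state on $[t_1,T]$ under the optimal control. It pulls the multiplier back to $(p_0,p(t_1),q(t_1))$.

By the chain rule, $d\Lambda_T(c_T)=0$, and the restriction of $d^2\Lambda_T(c_T)$ to $\ker d\mathcal G_T(c_T)$ is a pull-back of the form of Step 1. This kernel has codimension at most $n+d+1$. Hence $d^2\Lambda_T(c_T)$ has index at most $2(n+d)+1$ on the whole of $L^2(0,1)$.

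By \eqref{pq}, $|p(t_1)|\le K(1+|p_0|T^{-1/2})$. By Lemma \ref{lem:slow}(2), the first two derivatives at $c_T$ of $\Lambda_T-\langle q(t_1),\End_{\eta(\tau_T)}\rangle$ have norm at most
\[
K\left[\frac{|p_0|}T+\frac{|p(t_1)|}{\sqrt T}+\frac1T\right]\longrightarrow0.
\]
Thus, on fixed directions, the first two derivatives of $\Lambda_T$ at $c_T$ converge to those of $\langle\lambda_1,\End_a\rangle$ at $c$. It follows that $\lambda_1$ annihilates the range of $d\End_a(c)$. Moreover, $\lambda_1\cdot d^2\End_a(c)$ has index at most $2(n+d)+1$, because negative definiteness on a fixed finite dimensional subspace is an open condition.

The control $c$ is bounded, since geodesics have constant speed. By (F2), the turnpike geodesic is a Goh geodesic, contrary to our assumption.

\step{4}{Hyperbolicity in the transversal variables}
If $p_0=0$, then Step 3 and \eqref{pq} show that the whole multiplier vanishes. Hence $p_0\ne0$, and we normalize $p_0=1$. By Step 3, \eqref{pq} and \eqref{L2},
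\[
|q|\le K\rho,\qquad|x|+|p|\le K\rho^{1/2}\qquad\text{on }[\tau_0,T-\tau_0].
\]
Now \eqref{adjoint} gives $u=-B^*p+O(\rho)$. In particular $|w|+|\dot\eta|\le K\rho^{1/2}$, and all quadratic remainders are $O(\rho)$. The pair $\zeta=(x,p)$ therefore solves
\[
\dot\zeta=\Ham(\eta)\zeta+O(\rho),\qquad\Ham\coloneqq\begin{bmatrix}A&-BB^*\\-C^*C&-A^*\end{bmatrix}.
\]
For a controllable pair satisfying the weak Hautus test, $\Ham$ has no imaginary eigenvalue \cite[Lemma 2.2]{PS}. By (H1), the matrices $\Ham(\eta)$ lie in a compact set of hyperbolic matrices.

Fix $\ell>0$, and freeze the matrix at $\eta(t)$ on an interval $[t-\ell,t+\ell]\subset[\tau_0,T-\tau_0]$. The error is at most $K_\ell\rho(t)$, because both $\dot\eta$ and $\zeta$ are $O(\rho^{1/2})$. Integrating the stable part forward and the unstable part backward, we find
\begin{equation}\label{window}
|\zeta(t)|\le K_0e^{-\kappa\ell}\left[|\zeta(t-\ell)|+|\zeta(t+\ell)|\right]+K_\ell\rho(t),
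\end{equation}
with $K_0,\kappa>0$ independent of $\ell$, $t$ and $T$.

\step{5}{Conclusion}
Choose $\ell$ with $K_0e^{-\kappa\ell}\le1/8$. Then decrease $\mu$ in the definition of $\rho$ so that $e^{\mu\ell}\le2$. This preserves \eqref{window} and gives $\rho(t\pm\ell)\le2\rho(t)$.

Let $M_T$ be the maximum of $|\zeta|/\rho$ on $[\tau_0,T-\tau_0]$. Within distance $\ell$ of the ends of this interval, the ratio is at most $K$. Elsewhere it is at most $M_T/2+K$, by \eqref{window}. Hence $M_T\le2K$, which proves \eqref{pointwise} on $[\tau_0,T-\tau_0]$.

The adjoint state is bounded at $\tau_0$ and at $T-\tau_0$. By Gronwall's inequality, it is bounded on the two remaining intervals of length $\tau_0$. So is the control, since $p_0=1$. This proves \eqref{pointwise} on $[0,T]$.

Finally, if \eqref{pointwise} held with $o(1/T)$, Theorem \ref{thm:geo}(3) would give $\nu=0$ and $C\xi=0$. This means that $\Delta=0$.
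\end{proof}

\section{The degenerate cases}\label{sec:2}

\subsection{The necessity of the bracket condition}

The bound $V_T=O(1/T)$ says that the root mean square of the control and the output is $O(1/T)$. For analytic systems, it characterizes (H3).

\begin{theorem}\label{thm:nec}
Assume (H1) and (H2), and let $N$, $f$ and $g$ be real analytic. Then (H3) holds if and only if $V_T((0,a),(0,b))=O(1/T)$ for all $a,b\in N$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Under (H3), the bound follows from \eqref{expansion}. Conversely, assume the bound. By (H2), a trajectory from $(0,a)$ to $(0,b)$ of cost $O(1/T)$ satisfies
\[
\max|x|^2+\|(x,u)\|_{L^2}^2\le K/T.
\]
Lemma \ref{lem:slow}(1) therefore applies with $S=T$. A weak limit $c$ of the controls $Tv(Ts)$ satisfies $\End_a(c)=b$. Thus $N$ is a single orbit of the fields $X_i$.

These fields are analytic. By Nagano's theorem \cite[Chapter 5]{AS}, the tangent space of their orbit is spanned by the fields and their iterated brackets. This is (H3).
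\end{proof}

In the examples below, $\|\cdot\|$ is the norm of $H^1_0(0,T)$ given by $\|\phi\|^2=\int_0^T[\phi^2+\dot\phi^2]dt$, and
\[
\sigma_T\coloneqq\max\left\{\int_0^T\phi^3dt:\|\phi\|=1\right\}.
\]
This number is positive and nondecreasing in $T$. A maximizer is nonnegative, as one sees by comparison with $|\phi|$, and it solves $\ddot\phi=\phi-\phi^2/\sigma_T$. By uniqueness for this equation, it is positive in $(0,T)$ and symmetric about each of its critical points. Hence \emph{it attains its maximum at $T/2$}.

\begin{example}
Let $\dot x=u$, $\dot y=x^3$ and $h=x$, with scalar variables. Then (H1) and (H2) hold, and any two rest states can be joined, but $X=0$. The optimal $x^T$ from $(0,0)$ to $(0,1)$ is $\sigma_T^{-1/3}$ times a maximizer. Therefore
\[
1=\int_0^T(x^T)^3dt\le x^T(T/2)\,\sigma_T^{-2/3}.
\]
So $x^T(T/2)\ge\sigma_1^{2/3}$ for all $T\ge1$, and no pointwise turnpike to the rest states holds, at any rate.

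If instead $\dot y=x^2$, the same transfer is achieved by $x^T=\pm(2/T)^{1/2}\sin(\pi t/T)$, and the rate is $T^{-1/2}$.
\end{example}

\subsection{The effect of a Goh geodesic}

We show that the additional assumption in Theorem \ref{thm:point} cannot be removed. Take $x,u\in\R^4$, $N=\R^3$, $h=x$ and
\begin{equation}\label{goh}
\dot x=u,\qquad\dot y_1=x_1,\qquad\dot y_2=x_2,\qquad\dot y_3=(\sin y_2)^{12}x_3+x_1^3-2x_4^3.
\end{equation}
The data are analytic and satisfy (H1) and (H2). The nonzero fields $X_i$ are $\partial_1$, $\partial_2$ and $(\sin y_2)^{12}\partial_3$, so (H3) holds. We go from rest at the origin to rest at $(1,0,0)$. The turnpike geodesic is $\gamma(s)=(s,0,0)$. It is a Goh geodesic, with $\lambda=dy_3$.

\begin{proposition}\label{prop:goh}
There is $\kappa>0$ such that, for all large $T$, every optimal trajectory of this problem satisfies $x_4^T(T/2)\ge\kappa T^{-2/3}$. In particular, \eqref{pointwise} fails.
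\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:goh}]
The cost is $\frac12\sum_i\|x_i\|^2$.

\step{1}{Upper bound for the excess cost}
Let $\phi$ be the element of least norm in $H^1_0(0,T)$ with integral one, namely
\[
\phi(t)=\frac1{T-2\tanh(T/2)}\left[1-\frac{\cosh(t-T/2)}{\cosh(T/2)}\right].
\]
Then $0\le\phi\le K/T$ and $m_T\coloneqq\int_0^T\phi^3dt=(1+o(1))T^{-2}$.

Write $x_1=\phi+\psi$. The function $\psi$ has integral zero, so it is orthogonal to $\phi$ in $H_0^1$. An optimal trajectory therefore minimizes
\[
e^2\coloneqq\|\psi\|^2+\|x_2\|^2+\|x_3\|^2+\|x_4\|^2.
\]
One competitor has $\psi=x_2=x_3=0$, and $x_4$ equal to the multiple of a maximizer for which $2\int x_4^3=m_T$. Hence the optimal $e$ satisfies $2\sigma_Te^3\le m_T$, and $e\le KT^{-2/3}$.

\step{2}{The constraint on $y_3$}
Both $\max|y_2|$ and $\int|x_3|$ are at most $\sqrt Te$. Thus
\[
\left|\int_0^T(\sin y_2)^{12}x_3\,dt\right|\le\left(\sqrt Te\right)^{13}\le KT^{-13/6}.
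\]
Since $\phi\psi^2\ge0$, we also have
\[
\int_0^Tx_1^3dt\ge m_T-3\|\phi^2\|_{L^2}\,e-\sigma_Te^3\ge\frac{m_T}2-KT^{-13/6}.
\]
The condition $y_3(T)=0$ now gives $\int x_4^3\ge m_T/5$ for large $T$.

\step{3}{Conclusion}
We deduce that $\max x_4\ge m_T/(5e^2)\ge\kappa T^{-2/3}$. The function $x_4$ enters the constraints only through $\int x_4^3$. By optimality, it is a positive multiple of a maximizer for $\sigma_T$, so its maximum is attained at $T/2$.
\end{proof}

\appendix

\section{Proof of Lemmas \ref{lem:park} and \ref{lem:arc}}

\begin{proof}[Proof of Lemma \ref{lem:park}]
Call the initial state $(\bar x,\bar y)$, and evaluate $A$ and $B$ at $\bar y$. Use the controls $u(t)=B^*e^{(1-t)A^*}\zeta$, with $\zeta\in\R^n$. Since $f(0,y,0)=0$ for all $y$,
\[
x(1)=e^A\bar x+W\zeta+O(|\bar x|^2+|\zeta|^2),
\]
where $W$ is the controllability Gramian. The $\zeta$-derivative of the remainder is $O(|\bar x|+|\zeta|)$. These bounds are uniform in $\bar y$, and $W^{-1}$ is bounded by (H1).

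For small $\bar x$, the contraction principle gives a solution $\zeta$ of $x(1)=0$. It is continuous in $(\bar x,\bar y)$ and satisfies $|\zeta|\le K|\bar x|$. Then $|x|+|u|+|\dot y|\le K|\bar x|$ on $[0,1]$. In reversed time we use the controllable pair $(-A,-B)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:arc}]
Letting $t_+\to+\infty$ in (H2), we get
\begin{equation}\label{tail}
\sup_{[t,\infty)}|x|^2+\int_t^\infty|x|^2\le K\left[|x(t)|^2+J_{[t,\infty)}\right]
\end{equation}
for all competitors of cost at most $V_++1$. A minimizing sequence therefore has a locally uniform limit point, with cost at most $V_+$ and with $x\in L^2\cap L^\infty$. Then $\dot x\in L^2$, so $x(t)\to0$, and the limit is an entry arc.

Along any entry arc, $J_{[t,\infty)}\le K|x(t)|^2$. If $|x(t)|\le r_1$, this follows by comparison with parking. Otherwise it follows from $J_{[t,\infty)}\le V_+$. By \eqref{tail}, $\Phi(t)=\int_t^\infty|x|^2$ satisfies $\Phi\le-K\Phi'$, so it decays exponentially.

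Choose $t'\in[t-1,t]$ with $|x(t')|^2\le\Phi(t-1)$. Applying both inequalities at $t'$, we see that $|x(t)|$ and $J_{[t,\infty)}$ decay exponentially. Since $|\dot y|\le K(|x|+|u|)$, the curve $y$ converges. Exit arcs are treated in reversed time.
\end{proof}

\section{Proof of Lemma \ref{lem:slow}}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
We have $\|v\|_{L^2}\le M\varepsilon$ and $\|v\|_{L^1}\le M$. We extend the coefficients of \eqref{normal} to a neighbourhood of $N$ by composing with $\pi$.

\step{1}{Estimates for the solution}
While $|x|$ stays below a small fixed radius,
\[
\frac d{dt}\langle\Pi(\eta)x,x\rangle\le-|x|^2+K|x||v|+K|x|^2|w|\le-\tfrac12|x|^2+K|v|^2.
\]
By continuation, the solution exists on $[0,S]$ and $\|x\|_{L^2}+\|x\|_{L^\infty}\le K\varepsilon$. Consequently,
\begin{equation}\label{weights}
\int_0^S\left[|w|+\varepsilon^{-2}|w|^2\right]dt\le K,\qquad\|R_2\|_{L^1}\le K\varepsilon^2.
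\end{equation}
Gronwall's inequality for $\eta(t)-\gamma_{a,c}(t/S)$ completes the proof of (1).

\step{2}{A linear estimate}
The first and second derivatives of $(x,\eta)$ with respect to $c$ solve linear systems of the form
\[
\begin{dcases}
\dot\chi=A_F(\eta)\chi+O\big(|w|(|\chi|+|\theta|)\big)+\alpha\\
\dot\theta=DX(\eta)[\theta]v+O\big(|w||\chi|+|w|^2|\theta|\big)+\beta,
\end{dcases}
\]
with zero initial data. The function $e=\varepsilon^{-2}\langle\Pi(\eta)\chi,\chi\rangle+|\theta|^2$ satisfies, by Young's inequality,
\[
\dot e\le-\tfrac12\varepsilon^{-2}|\chi|^2+K\left[|w|+\varepsilon^{-2}|w|^2\right]e+K\varepsilon^{-2}|\alpha|^2+K|\beta|\sqrt e.
\]
By \eqref{weights} and Gronwall's inequality,
\begin{equation}\label{linear}
\varepsilon^{-1}\left[\|\chi\|_{L^2}+\|\chi\|_{L^\infty}\right]+\|\theta\|_{L^\infty}\le K\left[\varepsilon^{-1}\|\alpha\|_{L^2}+\|\beta\|_{L^1}\right].
\end{equation}

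\step{3}{Estimates for the derivatives}
Take two unit directions in $L^2(0,1)$, and let $v_1,v_2$ be the corresponding variations of $v$. They satisfy $\|v_i\|_{L^2}\le\varepsilon$ and $\|v_i\|_{L^1}\le1$. For the first derivatives $(\chi_i,\theta_i)$, the sources are
\[
\alpha=O(|v_i|),\qquad\beta=X(\eta)v_i+O(|x||v_i|).
\]
So the right-hand side of \eqref{linear} is bounded. In particular, the function
\[
\omega\coloneqq|w|+|\chi_1|+|v_1|+|\chi_2|+|v_2|
\]
satisfies $\|\omega\|_{L^2}\le K\varepsilon$. Since \eqref{normal} is affine in $v$, the sources for the second derivative $(\chi_{12},\theta_{12})$ are
\[
\alpha=O(\omega),\qquad\beta=D^2X[\theta_1,\theta_2]v+DX[\theta_1]v_2+DX[\theta_2]v_1+O(\omega^2).
\]
The right-hand side of \eqref{linear} is again bounded.

It follows that $\theta_1$, $\theta_2$ and $\theta_{12}$ solve the variational equations of $\dot\eta=X(\eta)v$, up to errors that are $O(\varepsilon^2)$ in $L^1$. By (1), replacing $\eta$ with $\gamma_{a,c}(t/S)$ in the coefficients produces errors of the same size. Gronwall's inequality, applied first to $\theta_1,\theta_2$ and then to $\theta_{12}$, gives the estimate for $\eta(S)-\End_a(c)$.

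The estimate for $x(S)$ is contained in \eqref{linear}. The running cost and its first two derivatives are $O(\omega^2+|w||\chi_{12}|)$, and this has integral $O(\varepsilon^2)$. This proves (2).

\step{4}{Smooth controls}
Under the assumptions of (3), $|v|\le M\varepsilon^2$ and $|\dot v|\le M\varepsilon^4$. The function $\tilde x=x+A_F(\eta)^{-1}B(\eta)v$ satisfies $\tilde x(0)=O(\varepsilon^2)$ and
\[
\dot{\tilde x}=A_F(\eta)\tilde x+R_1+\frac d{dt}\left[A_F(\eta)^{-1}B(\eta)v\right].
\]
The last two terms are $O(\varepsilon^2)$ in $L^2(0,S)$. As in Step 1, $\|\tilde x\|_{L^2}+\|\tilde x\|_{L^\infty}\le K\varepsilon^2$, whence $x(S)=O(\varepsilon^2)$.

Define $(\xi,\nu)$ by \eqref{frame} along $\gamma_{a,c}$. Then $(u,h)$ differs from $S^{-1}(\nu,C\xi)(t/S)$ by $O(\varepsilon^2)$ in $L^2(0,S)$. The latter function has norm $\varepsilon\sqrt{2J_s}$, and (3) follows.
\end{proof}

\section{Proof of Lemma \ref{lem:transfer}}

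\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Fix $\kappa>0$.

\step{1}{A regular and nearly optimal control}
We use the construction in the proof of the Chow--Rashevskii theorem \cite[Chapter 3]{ABB}. By (H3), some composition of $d$ flows of the fields $X_i$, applied to $a$, has rank $d$ as a function of the $d$ times, at arbitrarily small values of these times. Follow this path and then retrace it. We obtain loops at $a$ whose controls are arbitrarily small regular points of $\End_a$.

Run such a loop on $[0,\sigma]$, and a nearly minimizing curve from $a$ to $b$ on $[\sigma,1]$. Choose first $\sigma$ and then the loop small. This gives a control $c$ such that
\[
\End_a(c)=b,\qquad d\End_a(c)\text{ is onto},\qquad J_s<\tfrac12\delta(a,b)^2+\kappa.
\]
Choose smooth $c^1,\dots,c^d$ on whose span $d\End_a(c)$ is invertible. Approximate $c$ by a smooth control, and correct the endpoint within this span by the implicit function theorem. We may thus assume that $c$ is smooth.

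Set $c_\alpha=c+\sum_i\alpha_ic^i$. On a small closed ball around $\alpha=0$, the map $\alpha\mapsto\End_a(c_\alpha)$ is a diffeomorphism onto a neighbourhood of $b$, and the bound on $J_s$ persists.

\step{2}{Exact arrival}
Start from rest at $a_j$. Apply $c_\alpha$ as in Lemma \ref{lem:slow}, with $S=T_j-1$, and then park. By Lemmas \ref{lem:park} and \ref{lem:slow}, the final position is a continuous function of $\alpha$, and it converges uniformly to $\End_a(c_\alpha)$ as $j\to\infty$. By the stability of the Brouwer degree, it takes the value $b_j$ for all large $j$.

By Lemma \ref{lem:slow}(3), the parking costs $O(T_j^{-2})$, and the total cost is at most
\[
\frac1{T_j}\left[\tfrac12\delta(a,b)^2+\kappa+o(1)\right].
\]
Since $\kappa$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
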